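# Quantitative Γ-Convergence and Generic Convergence Rates of Optimal Designs for a Phase Field Approach in Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the porous medium—phase field approximation of Garcke and Hecht for perimeter penalized minimization of the total potential power of a Stokes flow. We consider boundary data in $W^{1-1/q,q}$, $q>2$, with finitely many nondegenerate inlets and outlets. For such data we characterize the interpolation functions for which the sharp interface functional is the Γ-limit, and we prove an algebraic error estimate that is uniform over all configurations of bounded energy. Neither smoothness of the shapes nor a growth condition on the inverse permeability is needed. Moreover, after an arbitrarily small random perturbation of a $C^2$ body force, almost surely the sharp interface problem has a unique solution, and the optimal phase fields and velocities converge to it in $L^1\times H^1$ at an algebraic rate. The exponents are not explicit. For general smooth boundary data the convergence can be arbitrarily slow.

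**Keywords** Shape and topology optimization · Phase field method · Stokes flow · Brinkman penalization · Γ-convergence · Convergence rates

**AMS Subject Classification** 35Q35 · 49J45 · 49Q10 · 49Q20 · 76D07

## 1 Introduction

In topology optimization for fluids, the unknown solid is commonly replaced by a porous medium, following Borrvall and Petersson [5]. The limit of vanishing permeability was studied in [9]. Garcke and Hecht [11] added a Ginzburg–Landau energy and were led to the problem

$$\min_{(\varphi,u)}\int_\Omega \frac12\alpha_\epsilon(\varphi)|u|^2+\frac\mu2|\nabla u|^2-f\cdot u+\frac{\gamma\epsilon}2|\nabla\varphi|^2+\frac\gamma\epsilon\psi(\varphi)\,dx,\qquad \operatorname{div}u=0 .$$

In dimensions two and three, and for monotone interpolations with $\alpha_\epsilon(-1)=o(\epsilon^{-2/3})$, they proved Γ-convergence to

$$\min_{(\varphi,u)}\int_\Omega \frac\mu2|\nabla u|^2-f\cdot u\,dx+\gamma c_0P_\Omega(\{\varphi=1\}),\qquad \operatorname{div}u=0,\quad u=0\text{ on }\{\varphi=-1\}.$$

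It follows that minimizers converge along subsequences. Their extensions to other objectives and to Navier–Stokes flow [12, 13] take a convergence rate of the optimal designs as a hypothesis.

In this work we prove rates for the problem of [11], under an additional assumption (A4) on the boundary data. Theorem 1 states that every configuration of bounded energy for either problem is algebraically close to a configuration for the other one, whose energy is larger by at most an algebraically small amount. This is an estimate of an epigraphical distance in the spirit of [4]. Theorem 2 concerns the optimal designs themselves, about which an estimate of the minimal values gives no information. For almost every force in a family of random perturbations, it gives uniqueness of the limit and an error bound in $L^1\times H^1$ for all minimizers and almost minimizers.

Error estimates for the porous medium approximation are known for a fixed, sufficiently smooth obstacle, see [1, 3, 6]. Higher integrability for Stokes flow near rough boundaries is available in John domains, where a Bogovskiĭ operator controls the pressure, see for instance [15]. A perimeter bound gives no such control, since it allows arbitrarily thin channels and infinitely many components. Our main tool is an energy estimate whose weight depends on the pressure itself (Lemma 1). The part of the pressure that cannot be estimated then contributes an exact derivative, up to a small error. This requires only a lower density bound for the solid, which can be arranged without increasing the energy.

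The two problems are introduced in Sects. 2 and 3, and the results are stated in Sect. 4. Sections 5 and 6 contain the analytic and geometric tools, and Sect. 7 completes the proofs.

## 2 Porous Medium—Phase Field Formulation

We fix $\mu,\gamma>0$ and $\beta\in(-1,1)$, and write $d_S$ for the distance to a set $S$.

**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with outer normal $n_\Omega$.

**(A2)** The vector fields $f\in L^2(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$ are given, and $\int_{\partial\Omega}g\cdot n_\Omega=0$.

**(A3)** For each $\epsilon>0$, $\alpha_\epsilon:[-1,1]\to[0,\infty)$ is a Borel function with $\alpha_\epsilon(1)=0$.

Velocities and designs are taken from

$$U:=\{u\in H^1(\Omega;\mathbb R^d)\mid \operatorname{div}u=0,\ u|_{\partial\Omega}=g\},\qquad \Phi_{ad}:=\Big\{\varphi\in H^1(\Omega)\ \Big|\ |\varphi|\le1,\ \int_\Omega\varphi\le\beta|\Omega|\Big\}.$$

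Let $\psi(s):=\frac12(1-s^2)$ on $[-1,1]$ and $E_\epsilon(\varphi):=\int_\Omega\frac\epsilon2|\nabla\varphi|^2+\frac1\epsilon\psi(\varphi)$. We set

$$J_\epsilon(\varphi,u):=\int_\Omega\frac12\alpha_\epsilon(\varphi)|u|^2+\frac\mu2|\nabla u|^2-f\cdot u\,dx+\gamma E_\epsilon(\varphi)$$

on $\Phi_{ad}\times U$, and $J_\epsilon:=+\infty$ elsewhere in $L^1(\Omega)\times H^1(\Omega)$. Let $m_\epsilon:=\inf J_\epsilon$. As observed in [11], no state constraint is needed, because minimizing in $u$ produces the state equations.

The interpolation enters our estimates only through

$$\Lambda_\epsilon:=\inf_{-1\le s\le0}\Big(\alpha_\epsilon(s)+\frac{\psi(s)}\epsilon\Big),\qquad \eta_\epsilon:=\epsilon+\frac1{\Lambda_\epsilon}.$$

*Remark 1* For $\alpha_\epsilon(s)=\overline\alpha_\epsilon(1-s)/2$ we have $\eta_\epsilon\le\epsilon+2/\overline\alpha_\epsilon$. The hypotheses of [11] always imply $\Lambda_\epsilon\to\infty$. Indeed, the functions $\alpha_\epsilon$ are continuous there and increase as $\epsilon\searrow0$, with $\alpha_\epsilon(-1)\to\infty$. So they eventually exceed any given number on a fixed neighbourhood of $-1$, while $\psi/\epsilon\to\infty$ uniformly on the rest of $[-1,0]$.

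Our additional assumption is the following.

**(A4)** $g$ is the trace of some $\tilde g\in W^{1,q}(\Omega)$ with $2<q<\infty$. Its support $\Sigma$ has finitely many connected components $\Sigma_1,\dots,\Sigma_n$, and for some $\sigma\in(0,1]$

$$\mathcal H^{d-1}\big(\{y\in\partial\Omega\mid d_\Sigma(y)<t,\ |g(y)|<t\}\big)\le Ct^\sigma\qquad\text{for }0<t\le1 .$$

This covers $g=0$ (with $d_\emptyset=\infty$), constant $g$, and finitely many Poiseuille profiles on disjoint flat discs.

## 3 Sharp Interface Problem

We describe a sharp design by its solid part $S\subset\Omega$ and put $\varphi_S:=1-2\chi_S$. The volume constraint becomes $|S|\ge V:=\frac12(1-\beta)|\Omega|$. With $c_0:=\pi/2$ let

$$I(S,u):=\int_\Omega\frac\mu2|\nabla u|^2-f\cdot u\,dx+\gamma c_0P_\Omega(S).$$

For sets of finite perimeter we refer to [2, 16].

We call $(S,u)$ *$K$-bounded* if $u\in U$ and $P_\Omega(S)+\|u\|_{H^1}\le K$. By Poincaré's inequality, for $u\in U$ an upper bound on $I(S,u)$ implies such a bound. We call $(S,u)$ *admissible* if $u\in U$, $P_\Omega(S)<\infty$, $|S|\ge V$ and $u=0$ a.e. on $S$. The limit functional of [11] is $J_0(\varphi_S,u):=I(S,u)$ for admissible pairs, and $J_0:=+\infty$ otherwise.

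Admissible pairs exist. One may take for $S$ a finite union of disjoint closed balls in $\Omega$, since $\Omega\setminus S$ is then a Lipschitz domain. The functional $J_0$ is lower semicontinuous with compact sublevel sets in $L^1\times L^2$. Hence it attains its minimum $m_0$.

## 4 Sharp Interface Limit

The first main result is a quantitative form of [11, Theorem 2].

**Theorem 1** *Assume (A1)–(A4). There is $\kappa>0$, depending only on $\Omega$ and $g$, and for every $K$ there is a constant $C$, independent of $\epsilon$ and $\alpha_\epsilon$, such that the following holds.*

*(i) If $\epsilon\le1/C$ and $J_0(\varphi,u)\le K$, there is a pair $(\varphi',u')$ with*

$$\|\varphi'-\varphi\|_{L^1}+\|u'-u\|_{L^2}\le C\epsilon^\kappa,\qquad J_\epsilon(\varphi',u')\le J_0(\varphi,u)+C\epsilon^\kappa .$$

*(ii) If $\eta_\epsilon\le1/C$ and $J_\epsilon(\varphi,u)\le K$, there is a pair $(\varphi',u')$ with*

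$$\|\varphi'-\varphi\|_{L^1}+\|u'-u\|_{L^2}\le C\eta_\epsilon^\kappa,\qquad J_0(\varphi',u')\le J_\epsilon(\varphi,u)+C\eta_\epsilon^\kappa .$$

As in [11], let $X$ be $L^1(\Omega)\times H^1(\Omega)$ with the strong topology in the first factor and the weak one in the second. Γ-convergence is understood sequentially.

**Corollary 1** *Assume (A1)–(A4). Then $J_\epsilon$ Γ-converges to $J_0$ in $X$ if and only if $\Lambda_\epsilon\to\infty$. In that case $-C\eta_\epsilon^\kappa\le m_\epsilon-m_0\le C\epsilon^\kappa$ for small $\epsilon$.*

To state the result on minimizers, we regard $\Omega$ as a subset of the flat torus $\mathbb T$ of side length $2\operatorname{diam}\Omega+20$. Let $(e_k)_{k\ge1}$ be the standard real trigonometric orthonormal basis of $L^2(\mathbb T;\mathbb R^d)$, ordered by frequency. Given $f_*\in C^2(\overline\Omega)$, for instance $f_*=0$, and any $\nu>0$, we put

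$$f_\xi:=f_*+\nu\sum_{k\ge1}k^{-3}\xi_ke_k ,$$

where the $\xi_k$ are independent and uniformly distributed in $[-1,1]$. Note that $\|f_\xi-f_*\|_{C^2}\le C\nu$.

**Theorem 2** *Assume (A1)–(A4) with $f=f_\xi$. There is $\kappa'>0$, depending only on $\Omega$ and $g$, such that for almost every $\xi$ the following holds. The functional $J_0$ has exactly one minimizer $(\varphi_0,u_0)$. There is a constant $C_\xi$, independent of $\epsilon$ and $\alpha_\epsilon$, such that*

$$\|\varphi-\varphi_0\|_{L^1}+\|u-u_0\|_{H^1}\le C_\xi\big(\eta_\epsilon+J_\epsilon(\varphi,u)-m_\epsilon\big)^{\kappa'}$$

*whenever the expression in brackets is at most $1/C_\xi$. In particular, if $\Lambda_\epsilon\to\infty$, every family of minimizers of $J_\epsilon$ converges to $(\varphi_0,u_0)$ in $L^1\times H^1$ with error $O(\eta_\epsilon^{\kappa'})$.*

The last result shows what remains true without (A4).

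**Theorem 3** *(a) Assume (A1)–(A3) and $\sup\alpha_\epsilon\le\epsilon^{-2/3}$. Then Theorem 1(i) holds with $\kappa=1/24$.*

*(b) Let $\Omega=(0,1)^2$, $f=0$, $\beta=0$ and $\alpha_\epsilon(s)=\epsilon^{-1/2}\max(-s,0)+1-s$. For every positive function $\omega$ with $\omega(\epsilon)\to0$ as $\epsilon\searrow0$, there are a smooth $g$ satisfying (A2) and a sequence $\epsilon_j\searrow0$ with $m_0-m_{\epsilon_j}>\omega(\epsilon_j)$.*

*Remark 2* Part (a) applies to all data admitted in [11]. In part (b) we have $\eta_\epsilon=O(\epsilon^{1/2})$, so (A4) cannot be omitted from Theorem 1(ii). We do not claim that any of the exponents is optimal.

## 5 Flow Through a Thick Porous Region

We will use Bogovskiĭ's theorem in the following form [10, Sect. III.3]. Let $D$ be star-shaped with respect to a ball whose radius is comparable to $\operatorname{diam}D$, and let $1<q<\infty$. Then every $k\in L^q(D)$ with mean zero is the divergence of some $z\in W_0^{1,q}(D)$ with $\|\nabla z\|_{L^q}\le C\|k\|_{L^q}$.

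A nonempty closed set $S\subset\mathbb T$ is called *$(\theta,\delta)$-thick* if

$$|S\cap B_t(x)|\ge\theta t^d\qquad\text{for all }x\in S,\ 0<t\le\delta .$$

If $0<d_S(x)<t\le\delta$, then $\chi_S(x)=0$, while the mean of $\chi_S$ over $B_{2t}(x)$ is at least $c\theta$. Let $P(S)$ be the perimeter in $\mathbb T$. Since $\|\chi_S(\cdot+z)-\chi_S\|_{L^1}\le|z|P(S)$, we obtain

$$|\{0<d_S<t\}|\le C\theta^{-1}tP(S)\qquad\text{for }t\le\delta .\tag{1}$$

In this section $S$ is $(\theta,\delta)$-thick, $\delta\le\frac12$ and $P(S)\le1/\delta$. We fix an integer $n\ge1$. Constants depend only on $\mathbb T$, $\theta$ and $n$, and integrals are over $\mathbb T$ unless indicated. For $0<\ell\le\delta$ we put

$$a_\ell:=\delta^{-2}+\ell^{-2}\chi_S,\qquad (v,z)_\ell:=\int\nabla v:\nabla z+a_\ell\,v\cdot z,\qquad r:=\ell+\min(d_S,\delta).$$

The associated norm is $\|\cdot\|_\ell$. The function $r$ is 1-Lipschitz, and $a_\ell r^2\le5$. We have the Hardy inequality

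$$\int\frac{|z|^2}{r^2}\le C\|z\|_\ell^2\qquad\text{for }z\in H^1(\mathbb T).\tag{2}$$

It follows from the pointwise argument of [14]. Where $d_S\ge\delta$ we have $r^{-2}\le a_\ell$. If $d_S(x)<\delta$, then $S$ fills a fixed fraction of $B_{2r(x)}(x)$. Comparing $z(x)$ with the mean of $z$ over $S\cap B_{2r(x)}(x)$ gives

$$|z(x)|\le Cr(x)\mathcal M(\nabla z)(x)+C\mathcal M(\chi_Sz)(x)$$

for almost all such $x$, where $\mathcal M$ is the maximal operator. As $r\ge\ell$, the maximal theorem yields (2).

We consider solutions $v\in H^1(\mathbb T;\mathbb R^d)$ of

$$\operatorname{div}v=h,\qquad (v,z)_\ell=\int F:\nabla z+F_0\cdot z\quad\text{for all solenoidal }z\in H^1(\mathbb T).\tag{3}$$

For $0<\rho\le\delta$ we call the data $(F,F_0,h)$ *$\rho$-localized* if they vanish, or if there are balls $\mathcal B_1,\dots,\mathcal B_n\subset\{d_S\ge\rho\}$ of radius at most one, not necessarily distinct, with these properties:

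- $F$ and $F_0$ vanish outside $\bigcup_j\mathcal B_j$, and $h=\sum_jh_j$ with $h_j=0$ outside $\mathcal B_j$.
- The $L^2$-norms of $F$, $F_0$ and all $h_j$ are at most $\rho^{-3}$.
- The sum of any subfamily of the numbers $q_j:=\int h_j$ is either zero or at least $\rho$ in modulus.

**Lemma 1** *There is $s\in(0,1)$ with the following property. If $v$ solves (3) with $\rho$-localized data, $\ell\le\rho/4$ and $\|v\|_\ell\le\rho^{-3}$, then*

$$\ell^{-2}\int_S|v|^2\le C\rho^{-C}\ell^{s/3}.$$

For scalar equations it is classical to derive boundary decay from a Hardy inequality by means of weights, see [7]. The difficulty here is the pressure.

*Proof* We may assume $v\ne0$. The letter $A$ denotes quantities of the form $C\rho^{-C}$. By de Rham's theorem there is $p\in L^2(\mathbb T)$ with

$$(v,z)_\ell-\int p\operatorname{div}z=\int F:\nabla z+F_0\cdot z\qquad\text{for all }z\in H^1(\mathbb T).\tag{4}$$

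Put $e:=|\nabla v|^2+a_\ell|v|^2$ and $b_0:=|\nabla v|+|v|/r+|F|+|F_0|$. By (2), $\int b_0^2\le A$.

*Step 1: Regularization at the scale $r$.* Let $B(x):=B_{r(x)/2}(x)$, and let $\langle\cdot\rangle_x$ be the mean over $B(x)$. Let $k(x,y)$ be the infimum of $\int r^{-1}d\mathcal H^1$ along curves from $x$ to $y$. Since $r$ is 1-Lipschitz,

$$\exp k(x,y)\ge1+\frac{|x-y|}{r(y)}\ge\frac{r(x)}{r(y)},\qquad|\nabla_xk|\le\frac1{r(x)},\qquad k(x,\cdot)\le1\text{ on }B(x).$$

We define a positive Lipschitz function $b_*$ by

$$b_*(x)^2:=\int\exp\big(-(d+2)k(x,y)\big)\,r(y)^{-d}\,b_0(y)^2\,dy .$$

The properties of $k$ give

$$|\nabla b_*|\le Cb_*/r,\qquad\langle b_0^2\rangle_x\le Cb_*(x)^2,\qquad b_*^2\le Ar^{-d}.\tag{5}$$

Testing (4) with the Bogovskiĭ field of $p-\langle p\rangle_x$ on $B(x)$ and using $a_\ell r^2\le5$, we find

$$\big\langle|p-\langle p\rangle_x|^2\big\rangle_x\le Cb_*(x)^2 .$$

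Let $\bar p(x)$ be the average of $p$ against a fixed mollifier rescaled to $B(x)$. The $x$-derivative of this kernel has mean zero and is bounded by $Cr(x)^{-d-1}$. Hence $\bar p$ is Lipschitz, $|\bar p(x)-\langle p\rangle_x|\le Cb_*(x)$, and $|\nabla\bar p|\le Cb_*/r$. On $B(x)$ both $r$ and $b_*$ vary by bounded factors. With $b:=b_0+b_*+|p-\bar p|$ we therefore have

$$|\nabla\bar p|\le Cb_*/r,\qquad\langle b^2\rangle_x\le Cb_*(x)^2.\tag{6}$$

For $Y\subset\mathbb T$ let $Y^*:=\bigcup_{y\in Y}B_{r(y)/3}(y)$. If $|x-y|<r(y)/3$, then $y\in B(x)$. So Fubini's theorem gives

$$\int_YH\le C\int_{Y^*}\langle H\rangle_x\,dx\qquad\text{for }H\ge0.\tag{7}$$

Now let $\omega>0$ be any Lipschitz function with $|\nabla\omega|\le\omega/r$. Then $\omega(x)\le\omega(y)\exp k(x,y)$. Moreover, $\int\exp(-(d+1)k(x,y))\,dx\le Cr(y)^d$. Together with (6) and (7), this yields

$$\int\omega b^2\le C\int\omega b_*^2\le C\int\omega b_0^2.\tag{8}$$

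In particular, $\int b^2\le A$.

*Step 2: A weight depending on the pressure.* Let $p_j$ be the value of $\bar p$ at the centre of $\mathcal B_j$, numbered so that $p_1\le\dots\le p_n$. We set

$$D(t):=\min_j|t-p_j|,\qquad\lambda:=\max\big(b_*,D(\bar p)\big),\qquad\omega:=\lambda^s,$$

and claim that, for sufficiently small $s$,

$$\int\lambda^sb^2\le A.\tag{9}$$

The constants in this step do not depend on $s$. By (5) and (6), $|\nabla\omega|\le Cs\,\omega/r$. On $\mathcal B_j$ we have $r\ge\rho$, and so $b_*+|\bar p-p_j|+\omega\le A$ there. We apply (2) to $\omega^{1/2}v$ and absorb the term $Cs^2\int\omega|v|^2/r^2$. With (8) this gives, for small $s$,

$$\int\omega b^2\le C\int\omega e+A.\tag{10}$$

Next we test (4) with $\omega v$ and write $p=(p-\bar p)+\bar p$. The terms containing $F$, $F_0$ or $(p-\bar p)h$ are bounded by $A$. Integrating by parts in the term with $\bar p$, we get

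$$\int\omega e\le Cs\int\omega b^2+A-\int\omega\,v\cdot\nabla\bar p.\tag{11}$$

To treat the last integral, define

$$\Theta(y,t):=\int_0^t\max\big(y,D(t')\big)^s\,dt'\qquad\text{for }y\ge0,\ t\in\mathbb R .$$

This function is continuous, and it is $C^1$ for $y>0$. Since $|\{D<y\}|\le2ny$, we have $|\partial_y\Theta|\le2ns\,y^s$, *uniformly in $t$*. The chain rule gives

$$\nabla[\Theta(b_*,\bar p)]=\omega\nabla\bar p+\partial_y\Theta(b_*,\bar p)\nabla b_* .$$

Using $\operatorname{div}v=h$, (5) and $b_*^s\le\omega$, we conclude

$$-\int\omega\,v\cdot\nabla\bar p\le\int h\,\Theta(b_*,\bar p)+Cs\int\omega b^2.\tag{12}$$

On $\mathcal B_j$ we have $|\Theta(b_*,\bar p)-\Theta(0,p_j)|\le A$. Also $\sum_jq_j=0$, because $h$ is a divergence. With $Q_j:=q_{j+1}+\dots+q_n$, summation by parts yields

$$\Big|\int h\,\Theta(b_*,\bar p)\Big|\le A+\sum_{j<n}|Q_j|\,(p_{j+1}-p_j)^{1+s}.\tag{13}$$

Let $T_j$ be the projection of $\mathbb R$ onto $[p_j,p_{j+1}]$. Then $\int h\,T_j(\bar p)$ differs from $Q_j(p_{j+1}-p_j)$ by at most $A$. On the other hand,

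$$\Big|\int h\,T_j(\bar p)\Big|=\Big|\int v\cdot\nabla T_j(\bar p)\Big|\le C\int b^2\le A .$$

Hence $|Q_j|(p_{j+1}-p_j)\le A$. As either $Q_j=0$ or $|Q_j|\ge\rho$, the right-hand side of (13) is at most $A$. Thus (10)–(13) give $\int\omega b^2\le Cs\int\omega b^2+A$. Fixing $s$ small proves (9).

*Step 3: Decay in the solid.* Among the numbers $7^i\ell^{-1/3}$, $0\le i\le n^2$, choose $M$ such that no difference $|p_j-p_{j'}|$ lies in $[M/2,3M]$. Put $\lambda_j:=\max(b_*,|\bar p-p_j|)$. By the choice of $M$,

$$\{M\le\lambda_j\le2M\}\subset\{\lambda\ge M/2\}.$$

Let $\zeta(t):=\min(1,(2-t)^+)$ and $\zeta_j:=\zeta(d_S/\ell-1)\,\zeta(\lambda_j/M)$. This function vanishes on all the balls $\mathcal B_i$. We test (4) with $\zeta_jv$, replacing $p$ by $p-p_j$. Since $|p-p_j|\le b+2M$ on the support of $\zeta_j$, we obtain

$$\int\zeta_je\le C\int(b+M)\,b\,r|\nabla\zeta_j| .$$

Put $Y:=\{2\ell\le d_S\le3\ell,\ b_*\le2M\}$. Then

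$$r|\nabla\zeta_j|\le C\chi_Y+C\frac{b_*}M\chi_{\{M\le\lambda_j\le2M\}} .$$

On the second set we have $b_*\le\min(b,2M)$. Therefore

$$\int\zeta_je\le C\int_Y(b^2+M^2)+C\int_{\{\lambda\ge M/2\}}b^2 .$$

On $Y$ we have $r\le4\ell$. Hence $Y^*\subset\{0<d_S<5\ell\}$ and $b_*\le CM$ on $Y^*$. We may assume $5\ell\le\delta$, since otherwise the lemma follows from $\|v\|_\ell\le\rho^{-3}$. By (1), (6) and (7), the first integral is at most $CM^2\ell/\delta$. By (9), the second is at most $AM^{-s}$.

At each point of $S$, either $\lambda>M$ or some $\zeta_j$ equals one. Using $e\le Cb^2$ and (9) once more, we arrive at

$$\int_Se\le A(M^2\ell+M^{-s})\le A\ell^{s/3}.\qquad\square$$

**Lemma 2** *There is $N_0$ with the following property. Let $v$ solve (3) with $\rho$-localized data, $\ell\le\rho^{N_0}$ and $\|v\|_\ell\le\frac12\rho^{-3}$. Then there is $v^\circ\in H^1(\mathbb T)$ with $\operatorname{div}v^\circ=h$, $v^\circ=0$ a.e. on $S$ and $\|v-v^\circ\|_\ell\le\ell^{s/12}$.*

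*Proof* Let $v_i$ solve (3) with the same data and with $\ell_i:=2^{-i}\ell$. Put $t_i:=\ell_i^{-1}\|v_i\|_{L^2(S)}$. Subtracting the equations gives

$$\|v_{i+1}-v_i\|^2_{\ell_{i+1}}=-3\ell_i^{-2}\int_Sv_i\cdot(v_{i+1}-v_i).$$

Hence $\|v_{i+1}-v_i\|_{\ell_{i+1}}\le\frac32t_i$ and $\|v_{i+1}\|_{\ell_{i+1}}\le\|v_i\|_{\ell_i}+4t_i$.

As long as $\|v_i\|_{\ell_i}\le\rho^{-3}$, Lemma 1 gives $t_i\le C\rho^{-C}\ell_i^{s/6}$. For large $N_0$ the sum of these bounds is at most $\frac14\ell^{s/12}$. By induction they therefore hold for all $i$. So $(v_i)$ is a Cauchy sequence for $\|\cdot\|_\ell$, and its limit has the stated properties. □

By duality we now pass from solutions to arbitrary fields.

**Proposition 1** *There are $N$ and $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Let $u\in H^1(\mathbb T;\mathbb R^d)$ satisfy $\|u\|_{H^1}\le1/\delta$ and $\|u\|_{L^2(S)}\le\delta^N$, and let $(0,0,\operatorname{div}u)$ be $\delta$-localized. Then there is a solenoidal $y\in H^1(\mathbb T)$ with $y=u$ a.e. on $S$ and*

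$$\|y\|_{L^2}+\|\nabla y\|_{L^1(\mathbb T\setminus S)}+\Big|\int\nabla y:\nabla(u-y)\Big|\le\delta .$$

*Proof* Put $\ell:=\delta^N$ and $\rho:=\delta^8$, with $N\ge8N_0$. Then $\|u\|_\ell\le2\delta^{-2}$. Orthogonality refers to $(\cdot,\cdot)_\ell$.

Let $v$ be the field of least norm with $\operatorname{div}v=\operatorname{div}u$. It solves (3) with $F=0$ and $F_0=0$. Lemma 2, with $\delta$ in place of $\rho$, provides $v^\circ$. Let $Z$ be the space of solenoidal fields vanishing a.e. on $S$. Let $w$ be the projection of $u$ onto $v^\circ+Z$, and put $y:=u-w$. Then $y$ is solenoidal, $y=u$ on $S$, $y\perp Z$, and

$$\|y\|_\ell\le\|u-v^\circ\|_\ell\le5\delta^{-2}.$$

Let $B$ be a ball of radius $\rho$ with centre in $\{d_S\ge2\rho\}$. Let $z$ solve (3) with the $\rho$-localized data $(\chi_B\nabla y,\chi_By,0)$. Then $\|z\|_\ell\le5\delta^{-2}$, so Lemma 2 provides $z^\circ\in Z$, and

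$$\|y\|^2_{H^1(B)}=(z,y)_\ell=(z-z^\circ,y)_\ell\le5\delta^{-2}\ell^{s/12}.$$

We cover $\{d_S\ge2\rho\}$ by $C\rho^{-d}$ such balls. For large $N$, the integral of $|y|^2+|\nabla y|^2$ over this set is then at most $\delta^{12}$. On the remaining set, (2) and (1) give

$$\|y\|_{L^2(\{d_S<2\rho\})}\le C\rho\delta^{-2}=C\delta^6,\qquad\|\nabla y\|_{L^1(\{0<d_S<2\rho\})}\le C(\rho/\delta)^{1/2}\delta^{-2}=C\delta^{3/2}.$$

Finally, $(y,w)_\ell=(y,v^\circ)_\ell=(y,v^\circ-v)_\ell$, and $w=0$ on $S$. Thus

$$\Big|\int\nabla y:\nabla w\Big|\le5\delta^{-2}\ell^{s/12}+\delta^{-2}\|y\|_{L^2}\|w\|_{L^2}\le C\delta^3 .$$

For small $\delta_0$ the assertion follows. □

## 6 Modification of Designs

From now on, constants and smallness thresholds may depend on the data and on $K$, but not on $\epsilon$ or $\alpha_\epsilon$. Exponents do not depend on $K$. For $S\subset\Omega$ we write $\widehat S:=S\cup(\mathbb T\setminus\Omega)$. Both $P(S)$ and $P(\widehat S)$ are at most $P_\Omega(S)+\mathcal H^{d-1}(\partial\Omega)$.

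The first two lemmas use standard arguments for density estimates and volume adjustment, compare [16].

**Lemma 3** *Let $P_\Omega(S)<\infty$ and $0<\tau\le1$. There is a relatively closed set $S^\tau\subset\Omega\cap\overline S$, contained in $S$ up to a null set, such that*

$$P_\Omega(S^\tau)+\tau^{-1}|S\setminus S^\tau|\le P_\Omega(S).$$

*Moreover, $|S^\tau\cap B_t(x)|\ge c_dt^d$ whenever $x\in S^\tau$, $t\le\tau$ and $B_t(x)\subset\Omega$. The set $\widehat{S^\tau}$ is $(\theta,\tau)$-thick, with $\theta$ depending only on $\Omega$.*

*Proof* Let $S'$ minimize $P_\Omega(S')+\tau^{-1}|S\setminus S'|$ among the subsets of $S$. Let $S^\tau$ be the support in $\Omega$ of the measure $\chi_{S'}dx$. For $x\in S^\tau$ put $v(t):=|S'\cap B_t(x)|>0$. Comparison with $S'\setminus B_t(x)$ and the isoperimetric inequality give, for almost all $t$ as in the statement,

$$d|B_1|^{1/d}v^{1-1/d}\le2v'+v/\tau\le2v'+|B_1|^{1/d}v^{1-1/d}.$$

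Integration yields the density bound. By Lebesgue's density theorem, $S^\tau=S'$ up to a null set.

Now let $x\in\widehat{S^\tau}$ and $t\le\tau$. If $B_{t/2}(x)\subset\Omega$, the density bound applies. Otherwise this ball contains a point outside $\Omega$, and the exterior cone condition gives $|B_t(x)\setminus\Omega|\ge ct^d$. □

**Lemma 4** *Let $(S,u)$ be $K$-bounded, with $u=0$ on $S$ and $|S|\ge V-t$, where $t\ge0$ is small. Then there are $S'\subset\Omega$ and $u'\in U$ with $u'=0$ on $S'$, $|S'|\ge V+t$ and*

$$|S\triangle S'|+\|u-u'\|_{L^2}+|I(S,u)-I(S',u')|\le Ct .$$

*Proof* We may assume $|S|<V+t$. Fix $0<t_1<\min(V,|\Omega|-V)$. The sets with $P_\Omega(S)\le K$ and $||S|-V|\le t_1$ form a compact family in $L^1$, and none has a constant characteristic function. Hence there is a finite family of fields $W\in C_c^\infty(\Omega;\mathbb R^d)$ such that each of these sets satisfies $\int_S\operatorname{div}W<-1$ for one of them.

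Put $T:=\mathrm{id}+3tW$, $S':=T^{-1}(S)$ and $u':=(\det DT)(DT)^{-1}u\circ T$. By the Piola identity $u'\in U$, and

$$|S'|=|S|-3t\int_S\operatorname{div}W+O(t^2)\ge V+t .$$

The remaining bounds follow from a change of variables and the translation estimates in $BV$ and $H^1$. □

Near $\Sigma$ we use the following covering. For small $t$, let $(y_i)$ be a maximal $t$-separated subset of $\Sigma$. Since $\Omega$ is Lipschitz, there are coordinate cylinders $Z_i$ with $B_{4t}(y_i)\subset Z_i\subset B_{C_1t}(y_i)$ such that $D_i:=\Omega\cap Z_i$ is star-shaped with respect to a ball of radius $ct$. After rescaling, the $D_i$ are uniformly Lipschitz. There are $O(t^{1-d})$ of them, they have bounded overlap, and they cover $\Omega\cap\{d_\Sigma<3t\}$.

**Lemma 5** *Assume (A4). Let $(S,u)$ be $K$-bounded with $\|u\|_{L^2(S)}\le\tau$, where $\tau$ is small. Then there is a relatively closed $S_1\subset\Omega$, contained in $S$ up to a null set, such that $\widehat{S_1}$ is $(\theta,\tau)$-thick with $\theta$ as in Lemma 3, and*

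$$d_\Sigma\ge2\tau\text{ on }S_1,\qquad|S\setminus S_1|\le C\tau,\qquad P_\Omega(S_1)\le P_\Omega(S)+C\tau^{\sigma/3}.$$

*Proof* We use the covering with $t=\tau$, and put $\Gamma_i:=\partial\Omega\cap Z_i$ and $\vartheta:=\tau^{1/3}$. For $x\in D_i$ and $y\in\Gamma_i$,

$$1\le\chi_{\{|g|<\vartheta\}}(y)+2\vartheta^{-2}\big(|u(x)|^2+|u(x)-g(y)|^2\big).$$

We average over $y\in\Gamma_i$ and integrate over $x\in S\cap D_i$. The scaled trace and Poincaré inequalities give

$$|S\cap D_i|\le C\tau\,\mathcal H^{d-1}(\Gamma_i\cap\{|g|<\vartheta\})+C\vartheta^{-2}\Big(\int_{S\cap D_i}|u|^2+\tau^2\int_{D_i}|\nabla u|^2\Big).$$

Summing and using (A4), we find $|S\cap\{d_\Sigma<3\tau\}|\le C\tau^{1+\sigma/3}$. By the coarea formula there is $\tau'\in(2\tau,3\tau)$ with

$$P_\Omega(S\cap\{d_\Sigma>\tau'\})\le P_\Omega(S)+C\tau^{\sigma/3}.$$

It remains to apply Lemma 3 to $S\cap\{d_\Sigma>\tau'\}$. □

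**Lemma 6** *Assume (A4) and let $\theta>0$. There is $N_1\ge2$, depending only on $\Omega$, $g$ and $\theta$, such that the following holds for small $\tau$. Let $(S,u)$ be $K$-bounded, let $\widehat S$ be $(\theta,\tau)$-thick, and suppose $d_\Sigma\ge\tau$ on $S$ and $\|u\|_{L^2(S)}\le\tau^{N_1}$. Then there is $u'\in U$ with*

$$u'=0\text{ a.e. on }S,\qquad\|u-u'\|_{L^2}\le\tau,\qquad\|\nabla u'\|_{L^2}^2\le\|\nabla u\|_{L^2}^2+\tau .$$

*Proof* We first lift the boundary data, using the covering with $t=\tau/C_1$. Fix a component $\Sigma_j$ and consider the $D_i$ with $y_i\in\Sigma_j$. Join two of them if $|y_i-y_{i'}|<2t$. The resulting graph is connected because $\Sigma_j$ is, and joined sets overlap in measure at least $ct^d$.

Choose a ball $\mathcal B_j$ of radius comparable to $t$ whose double lies in one of these $D_i$. Let $\zeta_j:=(1-d_{\Sigma_j}/t)^+$ and $q_j:=\int_{\Sigma_j}g\cdot n_\Omega$. The function

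$$\operatorname{div}(\zeta_j\tilde g)-q_j|\mathcal B_j|^{-1}\chi_{\mathcal B_j}$$

has integral zero. We split it into pieces supported in the $D_i$. We then transfer the integrals of the pieces along a spanning tree, using normalized characteristic functions of the overlaps. This produces pieces with mean zero and $L^q$-norm at most $\tau^{-C}$.

Subtract their Bogovskiĭ fields from $\zeta_j\tilde g$ and sum over $j$. We obtain a field $G$ with trace $g$, vanishing on $\{d_\Sigma\ge\tau\}$, such that

$$\|G\|_{W^{1,q}}\le\tau^{-C_2},\qquad\operatorname{div}G=\sum_jq_j|\mathcal B_j|^{-1}\chi_{\mathcal B_j}.$$

If $g=0$, we take $G=0$.

Let $\delta:=\tau^{N'}$ with $N'$ large, and $N_1:=NN'$. The numbers $q_j$ do not depend on $\tau$. So for small $\tau$, Proposition 1 applies to $\widehat S$ and to $u-G$, extended by zero. The resulting field $y$ vanishes outside $\Omega$. Hence $u':=u-y$ belongs to $U$, vanishes on $S$, and satisfies $\|u-u'\|_{L^2}\le\delta$.

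From $|\int\nabla y:\nabla(u-G-y)|\le\delta$ we first get $\|\nabla y\|_{L^2}\le C\tau^{-C_2}$. Since $\nabla G=0$ a.e. on $S$, Hölder's inequality then gives

$$\Big|\int_\Omega\nabla y:\nabla u'\Big|\le\delta+\|\nabla G\|_{L^q}\|\nabla y\|_{L^1(\Omega\setminus S)}^{1-2/q}\|\nabla y\|_{L^2}^{2/q}\le\frac\tau2$$

for large $N'$. Expanding $\|\nabla u'+\nabla y\|_{L^2}^2$ finishes the proof. □

Together these lemmas show that an almost admissible pair is close to an admissible one.

**Proposition 2** *Assume (A4). There is $\kappa_1>0$ with the following property. Let $(S,u)$ be $K$-bounded with $\|u\|_{L^2(S)}\le\eta$ and $|S|\ge V-\eta$, where $\eta>0$ is small. Then there is an admissible pair $(S',u')$ with*

$$|S\triangle S'|+\|u-u'\|_{L^2}\le C\eta^{\kappa_1},\qquad I(S',u')\le I(S,u)+C\eta^{\kappa_1}.$$

*Proof* Put $\tau:=\eta^{1/N_1}$. Apply Lemma 5, then Lemma 6 to $(S_1,u)$, and finally Lemma 4 with $t=C\tau$. This gives the claim with $\kappa_1=\sigma/(3N_1)$. □

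The last tool is a quantitative version of the upper bound of Modica [17].

**Lemma 7** *Let $P_\Omega(S)\le K$, let $\epsilon$ be small and put $h:=\epsilon^{3/4}$. There is a Lipschitz function $\varphi:\Omega\to[-1,1]$ with*

$$\|\varphi-\varphi_S\|_{L^1}\le C\epsilon^{1/12},\qquad E_\epsilon(\varphi)\le c_0P_\Omega(S)+C\epsilon^{1/12},$$

*and $\varphi=1$ on $\{d_S\ge C_3h\}$, where $C_3$ depends only on $\Omega$.*

*Proof* We use an inward shifted mollification as in [8]. Since $\Omega$ is Lipschitz, there is $W\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that $x+t(W(x)+z)\in\Omega$ for all $x\in\Omega$, $|z|\le1$ and all small $t>0$. Let $\phi(x)$ be the average of $\chi_S(x+h(W(x)+z))$ against a standard mollifier in $z$. Then $\phi=0$ on $\{d_S\ge C_3h\}$ and $|\nabla^k\phi|\le Ch^{-k}$ for $k=1,2$. A change of variables gives

$$\int_\Omega|\nabla\phi|\le(1+Ch)P_\Omega(S),\qquad\|\phi-\chi_S\|_{L^1(\Omega)}\le Ch .$$

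Put $\vartheta:=\epsilon^{1/12}$, $w:=(|\nabla\phi|^2+\vartheta^4h^{-2})^{1/2}$ and $Y:=\{|\phi-\chi_S|\ge\vartheta/2\}$. Then

$$|Y|\le Ch/\vartheta,\qquad\epsilon w\le C\vartheta^3,\qquad\epsilon|\nabla w|/w\le C\vartheta .$$

Let $Q(y):=\sin y$ for $|y|\le\pi/2$, continued by $\pm1$. For $t\in(\vartheta,1-\vartheta)$ define $y_t:=(t-\phi)/(\epsilon w)$ and $\varphi^t:=Q(y_t)$. Then $\varphi^t=\varphi_S$ outside $Y$. Where $|y_t|\le\pi/2$ we have $\epsilon|\nabla y_t|\le1+C\vartheta$. So the energy density of $\varphi^t$ is at most $(1+C\vartheta)\epsilon^{-1}Q'(y_t)^2$. Since $\int_{\mathbb R}(Q')^2=c_0$,

$$\int_\vartheta^{1-\vartheta}E_\epsilon(\varphi^t)\,dt\le(1+C\vartheta)c_0\int_Yw\le c_0P_\Omega(S)+C\vartheta .$$

A suitable value of $t$ gives the claim. □

## 7 Proofs of the Main Results

We will use that, by Sobolev's inequality,

$$\|u\|_{L^2(Y)}\le C|Y|^{1/(2d)}\|u\|_{H^1}\qquad\text{for }Y\subset\Omega.\tag{14}$$

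*Proof of Theorem 1* (i) Write $\varphi=\varphi_S$. Put $h:=\epsilon^{3/4}$ and $\tau:=h^{1/(4dN_1)}\ge\epsilon^{1/12}$. Here $N_1$ is the exponent of Lemma 6 for the constant $\theta'$ found below, which depends only on $\Omega$.

By Lemma 4 we may assume $|S|\ge V+\sqrt\tau$, at the cost of errors $C\sqrt\tau$. Let $S_1$ be given by Lemma 5, and let $\varphi'$ be the function of Lemma 7 for $S_1$. Then $\int_\Omega\varphi'\le\beta|\Omega|-2\sqrt\tau+C\tau$, so $\varphi'\in\Phi_{ad}$.

We now make the velocity vanish wherever $\varphi'\ne1$. From a grid of mesh size $h$, select the closed cubes that meet $\{d_{S_1}\le C_3h\}$. Let $S_2$ be the intersection of their union with $\Omega$. On these cubes $d_{S_1}\le C_4h$, where $C_4:=C_3+\sqrt d$. In particular, $d_\Sigma\ge\tau$ on $S_2$.

The set $\widehat{S_2}\supset\widehat{S_1}$ is $(\theta',\tau)$-thick. To see this, let $x$ lie in a selected cube. For $t\le2C_4h$, that cube fills a fixed fraction of $B_t(x)$. For larger $t$, the ball $B_t(x)$ contains a ball of radius $t/2$ centred in $\widehat{S_1}$.

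By (1) for $\widehat{S_1}$ and the Lipschitz property of $\Omega$, the layer $\{0<d_{S_1}\le2C_4h\}$ has measure at most $Ch$. It contains $S_2\setminus S_1$ and every unselected cube adjacent to a selected one. Counting faces gives $P_\Omega(S_2)\le C$, and (14) gives

$$\|u\|_{L^2(S_2)}\le Ch^{1/(2d)}\le\tau^{N_1}.$$

Lemma 6 now provides $u'\in U$ vanishing on $S_2$. Since $\varphi'=1$ outside $S_2$, we have $\alpha_\epsilon(\varphi')|u'|^2=0$. All errors made are at most $C\tau^{\sigma/3}$, which proves (i).

(ii) The energy bound controls $\|u\|_{H^1}$, $E_\epsilon(\varphi)$ and $\int_\Omega\alpha_\epsilon(\varphi)|u|^2$. In particular,

$$\int_\Omega(1-|\varphi|)\le C\epsilon,\qquad|\{|\varphi|\le1-\sqrt\epsilon\}|\le C\sqrt\epsilon .$$

As in [17], Young's inequality and the coarea formula yield

$$E_\epsilon(\varphi)\ge\int_{-1}^1\sqrt{1-t^2}\,P_\Omega(\{\varphi<t\})\,dt .$$

So for some $t$ with $|t|<1-\sqrt\epsilon$, the set $S:=\{\varphi<t\}$ satisfies $c_0P_\Omega(S)\le E_\epsilon(\varphi)+C\sqrt\epsilon$. On $\{\varphi\le0\}$ we have

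$$\Lambda_\epsilon\min(1,|u|^2)\le\alpha_\epsilon(\varphi)|u|^2+\psi(\varphi)/\epsilon .$$

Hence $\int_S\min(1,|u|^2)\le C\eta_\epsilon^{1/2}$. Using (14) on $S\cap\{|u|>1\}$, we arrive at

$$\|\varphi-\varphi_S\|_{L^1}\le C\sqrt\epsilon,\qquad I(S,u)\le J_\epsilon(\varphi,u)+C\sqrt\epsilon,\qquad\|u\|_{L^2(S)}\le C\eta_\epsilon^{1/(4d)}.\tag{15}$$

In particular $|S|\ge V-C\sqrt\epsilon$, and Proposition 2 completes the proof. □

*Proof of Corollary 1* Let $\Lambda_\epsilon\to\infty$. Theorem 1(i) provides recovery sequences. Their velocities are bounded in $H^1$ and hence converge weakly. The lower bound follows from Theorem 1(ii) and the lower semicontinuity of $J_0$. Applying (i) to a minimizer of $J_0$ and (ii) to almost minimizers of $J_\epsilon$ gives the estimate for $m_\epsilon-m_0$.

Conversely, let $\Lambda_{\epsilon_j}$ be bounded for some $\epsilon_j\searrow0$. Then there are $s_j\in[-1,0]$ for which $\alpha_{\epsilon_j}(s_j)+\psi(s_j)/\epsilon_j$ is bounded. So $s_j\to-1$, and the constant functions $s_j$ eventually lie in $\Phi_{ad}$. For any $u\in U\setminus\{0\}$ the values $J_{\epsilon_j}(s_j,u)$ stay bounded, whereas $J_0(-1,u)=+\infty$. □

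*Proof of Theorem 2* We call an admissible pair *$t$-optimal* if $I\le m_0+t$, where $0<t\le1$.

*Step 1: Velocities of $t$-optimal pairs.* That generic linear perturbations make a minimization problem well-posed is a classical principle, see [18]. We need a quantitative form of it.

Consider $m_0=m_0(\xi)$ for $\xi\in[-2,2]^{\mathbb N}$. All $1$-optimal pairs are $K$-bounded with $K$ independent of $\xi$. So $m_0$ is continuous, and it is Lipschitz in $\xi_k$ with constant $Ca_k$, where $a_k:=\nu k^{-3}$.

Let $(S,u)$ and $(S',u')$ be $t$-optimal for $\xi\in[-1,1]^{\mathbb N}$. Let $\xi^\pm$ be obtained by replacing $\xi_k$ by $\xi_k\pm\sqrt t$. We use one pair as a competitor for $\xi^+$ and the other for $\xi^-$, and then exchange their roles. This gives

$$\sqrt t\,a_k\Big|\int_\Omega(u-u')\cdot e_k\Big|\le2t+2m_0(\xi)-m_0(\xi^+)-m_0(\xi^-).\tag{16}$$

When the second difference is integrated over $\xi_k\in[-1,1]$, only contributions from the endpoints remain. By the Lipschitz bound they are at most $Ca_kt$. So the right-hand side of (16) has expectation at most $Ct$.

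The field $u-u'$ is bounded in $H_0^1(\Omega)$. Hence the part of its Fourier series with $k>L$ has $L^2$-norm at most $CL^{-1/d}$. Take $L:=\lceil t^{-1/10}\rceil$. Then, simultaneously for all $t$-optimal pairs, $\|u-u'\|_{L^2}\le Z_t(\xi)$, where $Z_t$ is measurable and

$$\mathbb EZ_t\le CL^4\sqrt t+CL^{-1/d}\le Ct^{2a},\qquad a:=\frac1{20d}.$$

Thus $\sum_j2^{ja}Z_{2^{-j}}<\infty$ almost surely. For such $\xi$,

$$\|u-u'\|_{L^2}\le C_\xi t^a\qquad\text{for all }t\le1\text{ and all }t\text{-optimal pairs}.\tag{17}$$

Next let $c:=\partial_1(f_\xi)_2-\partial_2(f_\xi)_1$. Consider the two basis fields of lowest nonzero frequency that depend on $x_1$ and point in the second coordinate direction. For each $x$, one of their two variables $\xi_k$ enters $c(x)$ with a coefficient bounded away from zero. Hence $\mathbb E|\{x\in\Omega\mid|c(x)|\le t\}|\le Ct$. The same dyadic argument gives, almost surely,

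$$|\{x\in\Omega\mid|c(x)|\le t\}|\le C_\xi\sqrt t\qquad\text{for }t\le1.\tag{18}$$

We fix $\xi$ satisfying (17) and (18). Constants may now depend on $\xi$.

*Step 2: Designs of $t$-optimal pairs.* Let $(S,u)$ and $(S',u')$ be $t$-optimal, with $t$ small. By Lemma 4 there is $C_5$ such that

$$I(\tilde S,\tilde u)\ge m_0-C_5(V-|\tilde S|)^+$$

whenever $\tilde u\in U$ vanishes on $\tilde S$, $I(\tilde S,\tilde u)\le m_0+1$, and $(V-|\tilde S|)^+$ is small.

Fix a small $\tau\le\gamma c_0/C_5$, independent of $t$, and take $S^\tau$ from Lemma 3. Let $\bar u$ minimize $I(S^\tau,\cdot)$ among the fields in $U$ that vanish on $S^\tau$. Then

$$m_0-C_5|S\setminus S^\tau|\le I(S^\tau,\bar u)\le m_0+t-\frac{\gamma c_0}\tau|S\setminus S^\tau|-\frac\mu2\|\nabla(u-\bar u)\|_{L^2}^2 .$$

Hence $\|u-\bar u\|_{H^1}\le C\sqrt t$. Since $u'=0$ on $S'$, (17) gives $\|\bar u\|_{L^2(S')}\le Ct^a$.

The field $\bar u$ solves the Stokes equations in the open set $O:=\Omega\setminus S^\tau$. In particular, $-\mu\Delta(\partial_1\bar u_2-\partial_2\bar u_1)=c$ there. If $B_R(x)\subset O$ and $R\le1$, the interior Schauder estimates give

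$$[\nabla^3\bar u]_{C^{1/2}(B_{R/2}(x))}\le CR^{-d-3}.$$

We replace the third derivatives by difference quotients with step $h:=R^{2d+8}$. For small $R$ this yields

$$|c(x)|\le Ch^{-3}\sum_z|\bar u(x+hz)|+CR,\tag{19}$$

where $z$ runs through the multi-indices of order at most three.

Let $Y$ be the set of $x\in S'\setminus S$ for which $B_R(x)\subset O$ and all points $x+hz$ lie in $S'$. By (1) for $\widehat{S^\tau}$ and the translation estimate for $\chi_{S'}$, we have $|S'\setminus S|\le|Y|+CR$.

Choose $R:=t^{a/(6d+25)}$, so that $h^{-3}t^a=R$. Then (19) gives $\int_Y|c|\le CR$, and by (18)

$$|Y|\le|\{|c|\le\sqrt R\}|+C\sqrt R\le CR^{1/4}.$$

Exchanging the two pairs, we conclude

$$|S\triangle S'|\le Ct^{a/(24d+100)}.\tag{20}$$

Letting $t\searrow0$ in (17) and (20) shows that the minimizer $(\varphi_{S_0},u_0)$ of $J_0$ is unique.

*Step 3: Diffuse configurations.* Let $t:=\eta_\epsilon+J_\epsilon(\varphi,u)-m_\epsilon$ be small. Below, the exponent $\kappa'>0$ is decreased finitely many times. By Theorem 1(i), $J_\epsilon(\varphi,u)\le m_0+Ct^{\kappa'}$.

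Take $S$ as in (15). Proposition 2 gives a $Ct^{\kappa'}$-optimal pair within distance $Ct^{\kappa'}$ of $(S,u)$. So (17) and (20) yield

$$\|\varphi-\varphi_{S_0}\|_{L^1}+|S\triangle S_0|+\|u-u_0\|_{L^2}\le Ct^{\kappa'}.$$

To estimate the gradients, put $w:=\frac12(u+u_0)$. Both $(S\cup S_0,w)$ and $(S\cap S_0,w)$ satisfy the hypotheses of Proposition 2 with $\eta=Ct^{\kappa'}$. Hence the value of $I$ at each of them is at least $m_0-Ct^{\kappa'}$. The submodularity of the perimeter and the parallelogram identity give

$$2m_0-Ct^{\kappa'}\le I(S\cup S_0,w)+I(S\cap S_0,w)\le I(S,u)+m_0-\frac\mu4\|\nabla(u-u_0)\|_{L^2}^2 .$$

Since $I(S,u)\le m_0+Ct^{\kappa'}$, the theorem follows. □

*Proof of Theorem 3* (a) Apply Lemma 4 with $t=\epsilon^{1/24}$ and call the resulting pair $(S,u)$. Apply Lemma 3 with $\tau=\epsilon^{1/12}$, and then Lemma 7 to $S^\tau$. This gives $\varphi'\in\Phi_{ad}$, and we keep the velocity $u$. Only the porous medium term remains to be estimated.

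Suppose $\varphi'(x)\ne1$ and $d_{\partial\Omega}(x)\ge2C_3h$. By Lemma 3, $u$ vanishes on a fixed fraction of $B_{2C_3h}(x)$. Hence $|u(x)|\le Ch\,\mathcal M(\chi_\Omega\nabla u)(x)$ for almost all such $x$. By the trace inequality, the strip $\{d_{\partial\Omega}<2C_3h\}$ contributes at most $Ch$ to $\int_\Omega|u|^2$. Altogether,

$$\int_\Omega\alpha_\epsilon(\varphi')|u|^2\le C\epsilon^{-2/3}h=C\epsilon^{1/12}.$$

(b) Consider data $g$ equal to $(k(x_1),0)$ on the bottom side and zero elsewhere, where $k\ge0$ is smooth and supported in $T:=[\frac14,\frac34]$. With the $C^\infty$ topology they form a complete metric space. On it, $m_0(g)$ is lower semicontinuous by compactness. Each $m_\epsilon(g)$ is upper semicontinuous, as one sees by keeping $\varphi$ fixed and adding a small solenoidal field to $u$. Also, $m_\epsilon(g)\to m_0(g)$ for every $g$ by [11, Corollary 1].

Let $E:=\Omega\setminus S$ denote the fluid region, so that $|E|\le\frac12$. By the relative isoperimetric and trace inequalities there is $c_*>0$ such that $J_0<c_*$ implies $|E|<\frac14$ and $\int_{\partial\Omega}\chi_E<\frac12$.

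Suppose $m_0(g)<c_*$, which holds for $g=0$. For a small fixed $\vartheta>0$, let $O_i\subset T$ consist of $i$ equally spaced open intervals of length $\vartheta/i$. Choose a smooth $k_i\ge0$ that is positive exactly on $O_i$, and put $g_i:=g+(t_ik_i,0)$ with $t_i>0$.

The added datum has a solenoidal extension supported in the squares $O_i\times(0,\vartheta/i)$, given by a stream function of product form. We add these squares to an optimal fluid region for $g$. If $t_i\to0$ fast enough, then $g_i\to g$ and

$$\limsup_i m_0(g_i)\le m_0(g)+3\gamma c_0\vartheta<c_* .$$

We claim that $\liminf_im_0(g_i)>m_0(g)$. Otherwise a subsequence of optimal regions $E_i$ converges to an optimal region $E$ for $g$, and the perimeters converge as well. The traces of $\chi_{E_i}$ then converge in $L^1(\partial\Omega)$ by [2, Theorem 3.88]. These traces equal one on $O_i$, because the optimal velocities satisfy $\min(|u_i|,1)\le\chi_{E_i}$. Since $\chi_{O_i}$ converges weakly-$*$ to $2\vartheta\chi_T$, the trace of $\chi_E$ equals one on all of $T$. This contradicts $m_0(g)<c_*$.

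Consequently, for every sufficiently small $\epsilon$ and then for all large $i$, we have $m_0(g_i)<c_*$ and

$$m_0(g_i)-m_\epsilon(g_i)>\omega(\epsilon).$$

By semicontinuity, the last inequality persists on a closed ball around $g_i$. We repeat the construction inside this ball, starting from $g_i$ and using a smaller $\epsilon$. This yields numbers $\epsilon_j\searrow0$ and nested closed balls with radii tending to zero. Their common point is the required datum. □
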